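# Non-Normal Modal Description Logics with Rigid Roles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-normal modal description logics extend $\mathcal{ALC}$ with modal operators interpreted on neighbourhood frames. We ask what it costs to let some roles be *rigid*, that is, interpreted in the same way in all worlds. We answer this for all 39 logics of Dalmonte, Mazzullo, Ozaki and Troquard. The problem considered is formula satisfiability on constant domain models, with rigid individual names, no global axioms, and any fixed number of agents. It is always decidable. It is ExpTime-complete for six logics, 2ExpTime-complete for three, 3ExpTime-complete for four, and Tower-complete for the other 26, among them the minimal logic $\mathbf E$. It is elementary exactly when the frame conditions make $\Box\bot$ false, fix the truth value of $\Box\top$, and do not include both monotonicity and agglomeration.

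## 1 Introduction

*Modal description logics* describe objects whose properties depend on knowledge, action or obligation. Their *non-normal* versions use neighbourhood frames, so that principles such as monotonicity and agglomeration can be adopted one at a time. Building on [6, 7], Dalmonte, Mazzullo, Ozaki and Troquard [8] combine seven frame conditions into a family of 39 such logics. On constant domains they give NExpTime upper bounds for two of them, $\mathbf E$ and $\mathbf{EM}$. In this work, every role may change freely between worlds.

Many relations should not change. In the purchase scenario of [8], an order *requests* products, and a warehouse $w$ may *make* them available. Consider

$$\mathsf{req}(a,b)\wedge(\mathbb D_w\forall\mathsf{req}.\mathsf{Avail})(a).$$

Even for a monotonic $\mathbb D_w$, this does not entail $(\mathbb D_w\mathsf{Avail})(b)$, because the order may request other products in other worlds. The entailment holds once $\mathsf{req}$ is declared *rigid*. Rigidity matters in $\mathbf E$ too. If two orders each request something, then $\exists\mathsf{req}.\top$ has the same truth set for both, so they must agree on $\mathbb D_w\exists\mathsf{req}.\top$.

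On relational frames, rigid roles are known to be expensive. Satisfiability over $\mathbf K$ is decidable [19, 9] but non-elementary, since it contains the product logic $\mathbf K\times\mathbf K$ [11]. Over $\mathbf{S5}$ it is 2ExpTime-complete [2]. This suggests a question that, to our knowledge, has not been raised: *which modal principles make rigid roles expensive?*

We give a complete classification on constant domains (Theorem 1). No principle beyond extensionality is needed for the worst case, as $\mathbf E$ is already Tower-complete. Its expressive power comes from variable-free concepts such as $\Box\top$, whose values are shared by all objects. Once the frame conditions fix these values, monotonicity alone gives 2ExpTime, agglomeration alone gives 3ExpTime, and both together give Tower again. With neither, reasoning is no harder than in $\mathcal{ALC}$.

For example, the logic $\mathbf{EQ}$, used in [8] for "can do", becomes Tower-complete. Adding only that no agent can bring about a contradiction gives $\mathbf{EPQ}$, which is ExpTime-complete. The logic $\mathbf{ECTQ}$, used for "does", is 3ExpTime-complete.

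Section 2 fixes definitions and states the classification. Section 3 proves decidability, Section 4 the elementary upper bounds, and Section 5 the lower bounds. Section 6 discusses related work and open questions. Proofs are in the appendices.

## 2 Preliminaries

### 2.1 Syntax

Fix $n\ge1$ agents. Role names are divided into infinitely many *rigid* and infinitely many *flexible* ones. Concepts and formulas are given by

$$C::=A\mid\neg C\mid C\sqcap C\mid\exists r.C\mid\Box_iC,$$
$$\varphi::=C\sqsubseteq C\mid C(a)\mid r(a,b)\mid\neg\varphi\mid\varphi\wedge\varphi\mid\Box_i\varphi.$$

We use the usual abbreviations, including $\to$, $\leftrightarrow$ and exclusive disjunction $\oplus$ on concepts. For upper bounds, size is the number of distinct subexpressions. Lower bounds hold for formulas written as strings.

### 2.2 Semantics

A *frame* is a non-empty set $W$ of worlds with functions $\mathcal N_i:W\to2^{2^W}$. A *model* adds an $\mathcal{ALC}$ interpretation $\mathcal I_w$ for each world. All $\mathcal I_w$ have the same domain $\Delta$ and agree on individual names and rigid roles. The *truth sets* are

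$$[\![C]\!]_d=\{w\mid d\in C^{\mathcal I_w}\},\qquad[\![\varphi]\!]=\{w\mid w\models\varphi\}.$$

We have $d\in(\Box_iC)^{\mathcal I_w}$ iff $[\![C]\!]_d\in\mathcal N_i(w)$, and $w\models\Box_i\varphi$ iff $[\![\varphi]\!]\in\mathcal N_i(w)$. All other constructs, including concept inclusions (CIs), are evaluated in $\mathcal I_w$ as usual.

### 2.3 Frame Conditions and Formula Satisfiability

The following conditions are imposed on all families $\mathcal N=\mathcal N_i(w)$:

- $\mathbf M$: $\mathcal N$ is closed under supersets.
- $\mathbf C$: $\mathcal N$ is closed under binary intersections.
- $\mathbf N$: $W\in\mathcal N$.
- $\mathbf T$: every member of $\mathcal N$ contains $w$.
- $\mathbf D$: $\mathcal N$ contains no set together with its complement.
- $\mathbf P$: $\emptyset\notin\mathcal N$.
- $\mathbf Q$: $W\notin\mathcal N$.

Each of $\mathbf T$, $\mathbf{MD}$, $\mathbf{ND}$ implies $\mathbf P$, and each of $\mathbf T$, $\mathbf{CP}$ implies $\mathbf D$. The family $\mathsf{Pantheon}$ of [8] consists of the 39 sets of conditions that are closed under these implications and contain neither $\mathbf{MQ}$ nor $\mathbf{NQ}$. Names start with $\mathbf E$ and omit implied letters.

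A formula is *$L$-satisfiable* if it holds at some world of a model whose frame satisfies the conditions in $L$. We call $L$ *determinate* if it contains $\mathbf P$ and one of $\mathbf N,\mathbf Q$.

Tower is the class of problems decidable in time bounded by a tower of exponentials of elementary height. Hardness for it is under elementary reductions [16].

**Theorem 1.** *For $L\in\mathsf{Pantheon}$ and every fixed $n\geq1$, $L$-satisfiability with rigid roles on constant domain models is complete for the following class.*

| Conditions on $L$ | Logics | Class |
|---|---|---|
| determinate, neither $\mathbf M$ nor $\mathbf C$ | ENP, END, ENT, EPQ, EDPQ, ETQ | ExpTime |
| determinate, $\mathbf M$ but not $\mathbf C$ | EMNP, EMND, EMNT | 2ExpTime |
| determinate, $\mathbf C$ but not $\mathbf M$ | ECND, ECNT, ECPQ, ECTQ | 3ExpTime |
| determinate, $\mathbf M$ and $\mathbf C$ | EMCND, EMCNT | Tower |
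| not determinate | the other 24 | Tower |

ExpTime-hardness is inherited from $\mathcal{ALC}$, since every $L$ has a one-world frame. The other bounds are Theorems 2–5.

## 3 Reasoning on Tree Models

We first dispose of two conditions.

**Lemma 1.** *If $L\in\mathsf{Pantheon}$ contains $\mathbf T$ or is determinate, then $L$-satisfiability reduces in polynomial time to $(L\setminus\{\mathbf T,\mathbf D\})$-satisfiability.*

In the lemmas of this section, $L$ is therefore any set of conditions containing none of $\mathbf T$, $\mathbf{MQ}$, $\mathbf{NQ}$.

*Expressions* are built from $\top$ and from rigid and flexible atoms by $\neg$, $\wedge$, $\Box_i$, ${\downarrow}$ ("at some child") and ${\Downarrow}$ ("at some proper descendant"). A *tree model* has an $L$-frame and gives each atom a truth value at each pair $(w,x)$, where $x$ is a node of the tree $\mathbb N^*$ with root $\varepsilon$. The values of rigid atoms do not depend on $w$, and they form the *skeleton* of the model. Truth sets $[\![\gamma]\!]_x$ and boxes are defined as before.

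**Lemma 2.** *From $\varphi$ one can compute in polynomial time an expression $\gamma_\varphi$, with no ${\Downarrow}$ below a ${\downarrow}$ or ${\Downarrow}$, such that $\varphi$ is $L$-satisfiable iff $[\![\gamma_\varphi]\!]_\varepsilon\ne\emptyset$ in some tree model. This model can be chosen so that $[\![{\Downarrow}\eta]\!]_\varepsilon=[\![{\downarrow}\eta]\!]_\varepsilon$ for all subexpressions ${\Downarrow}\eta$ of $\gamma_\varphi$.*

Let $\Sigma$ consist of the subexpressions of $\gamma_\varphi$ and of all $\Box_i\top,\Box_i\bot$, together with their negations. We identify $\neg\neg\gamma$ with $\gamma$. Let $\mu$ and $\ell$ be the maximal nesting depths in $\Sigma$ of boxes and of ${\downarrow}$, respectively. A *fact* is a pair $f=(\gamma,x)$ with $\gamma\in\Sigma$, where $x=\varepsilon$ if $\gamma$ contains ${\Downarrow}$. We write $\neg f$ and $\Box_if$ for $(\neg\gamma,x)$ and $(\Box_i\gamma,x)$.

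Fix a skeleton $\rho$. A set of facts is *realisable* if all its members hold at one world of a tree model with skeleton $\rho$. It is a *Hintikka set* if it agrees with $\rho$, contains no $(\bot,x)$ and no pair $f,\neg f$, and has the following closure properties:

- With a conjunction it contains both conjuncts, and with a negated conjunction the negation of some conjunct.
- With $({\downarrow}\eta,x)$ it contains $\eta$ at some child of $x$, and with $(\neg{\downarrow}\eta,x)$ it contains $\neg\eta$ at all children.
- The same holds for ${\Downarrow}$ and proper descendants.

Choose a model for every realisable set and take the disjoint union. In the union, a set is a neighbourhood of $w$ iff its trace on the component of $w$ is one. This preserves $L$ and the truth of all facts. Let $U$ be the resulting set of worlds and $[f]\subseteq U$ the truth set of $f$. Put $[F]=\bigcap_{f\in F}[f]$, so that $F$ is realisable iff $[F]\ne\emptyset$.

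Write $\alpha\preceq\beta$ for $\alpha\subseteq\beta$ if $\mathbf M\in L$, and for $\alpha=\beta$ otherwise. An *$i$-block* of $H$ is a finite $F\subseteq\{f\mid\Box_if\in H\}$, where $|F|\le1$ unless $\mathbf C\in L$, and $F\ne\emptyset$ unless $\mathbf N\in L$. The next lemma adapts Vardi's propositional criterion [18]; see also [8, Lemma 2].

**Lemma 3.** *A Hintikka set $H$ is realisable iff, for every $i$ and all $i$-blocks $F,F'$:*

1. *$[F]\not\preceq[g]$ whenever $\neg\Box_ig\in H$;*
2. *$[F]\ne\emptyset$ if $\mathbf P\in L$; $[F]\ne U$ if $\mathbf Q\in L$; and $[F]\not\preceq U\setminus[F']$ if $\mathbf D\in L$.*

This criterion can be unfolded in monadic second-order logic.

**Theorem 2.** *For every $L\in\mathsf{Pantheon}$, $L$-satisfiability is in Tower.*

## 4 Elementary Cases

By Lemma 1, the thirteen logics in the first three rows of Theorem 1 reduce to

$$\mathbf{NP},\quad\mathbf{PQ},\quad\mathbf{MNP},\quad\mathbf{CNP},\quad\mathbf{CPQ}.$$

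In Lemmas 4–7, $L$ is one of these five sets.

### 4.1 Locality

The *scope* of a node $x\ne\varepsilon$ is $\{xz\mid|z|\le\ell\}$, and the scope of $\varepsilon$ is the whole tree. The scope of a fact is that of its node.

**Lemma 4.** *If $F$ and $G$ are realisable, and no scope of a fact in $F$ meets the scope of a fact in $G$, then $F\cup G$ is realisable.*

A labelling of $\mathbb N^*$ is *homogeneous* if the labelled subtree at each node $y\ne\varepsilon$ is repeated at infinitely many siblings of $y$. The *constants* are the expressions $\neg\Box_i\bot$, together with $\Box_i\top$ if $\mathbf N\in L$ and $\neg\Box_i\top$ if $\mathbf Q\in L$.

**Lemma 5.** *Let $\rho$ be homogeneous, and let $H$ be an unrealisable Hintikka set containing the constants at all nodes. Then $[F]\preceq[g]$ for some $i$, some non-empty $i$-block $F$ and some $\neg\Box_ig\in H$, where:*

- *for $\mathbf{NP}$ and $\mathbf{PQ}$, the fact in $F$ is at the same node as $g$;*
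- *for $\mathbf{MNP}$, one of these two facts lies in the scope of the other;*
- *for $\mathbf{CNP}$ and $\mathbf{CPQ}$, all facts in $F$ lie in the scope of $g$.*

### 4.2 Certificates

A certificate labels the tree with enough information to exclude these local obstructions. A *type* is a subset of $\Sigma$ that respects $\top,\neg,\wedge$ and contains the constants. Let $\Pi=\{0,\dots,\ell,\infty\}$, with $\infty+1=\infty$. For $p\in\Pi$, let $x^p$ be the ancestor $p$ steps above $x$, or $\varepsilon$ if $p\ge|x|$.

For $\mathbf{NP}$ and $\mathbf{PQ}$, a *certificate* gives each node $x$ a type $t_{\gamma,\delta,p}(x)$ for all $\gamma,\delta\in\Sigma$ and $p\in\Pi$. It describes $x$ in a world that separates $\gamma$ from $\delta$ at $x^p$. We require:

- **(A1)** All types at a node agree on rigid atoms, and $\gamma_\varphi\in t_{\gamma_\varphi,\bot,\infty}(\varepsilon)$.
- **(A2)** For $p\ne\ell$ and ${\downarrow}\eta\in\Sigma$, we have ${\downarrow}\eta\in t_{\gamma,\delta,p}(x)$ iff $\eta\in t_{\gamma,\delta,p+1}(y)$ for some child $y$ of $x$.
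- **(A3)** If ${\Downarrow}\eta\in t_{\gamma,\delta,\infty}(\varepsilon)$, then $\eta\in t_{\gamma,\delta,\infty}(y)$ for some child $y$ of $\varepsilon$. If $\neg{\Downarrow}\eta\in t_{\gamma,\delta,\infty}(\varepsilon)$, this holds for no $y\neq\varepsilon$.
- **(A4)** If a type at $x$ contains $\Box_i\gamma$ and $\neg\Box_i\delta$, then $t_{\gamma,\delta,p}(x)$ contains exactly one of $\gamma,\delta$. Here $p=\infty$ if $x=\varepsilon$, and $p=0$ otherwise.

For the other three sets we use states. A *$k$-state* $\sigma$ has a type $\sigma(p)$ for each $p\in\Pi$. If $\mathbf C\in L$ and $k>0$, it also has a $(k-1)$-state $\sigma_{i,\delta,p}$, called a *component*, for each agent $i$, each $\delta\in\Sigma$ and each $p\in\Pi$. For $k$-states, write $\sigma\to\tau$ if:

- for all $p\ne\ell$, we have $\tau(p+1)=\sigma(p)$, and $\sigma_{i,\delta,p}\to\tau_{i,\delta,p+1}$ when components are present;
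- $\eta\notin\tau(0)$ whenever $\neg{\downarrow}\eta\in\sigma(0)$ or $\neg{\Downarrow}\eta\in\sigma(\infty)$.

A *certificate* now gives each node a set $S_k(x)$ of $k$-states for every $k\le\mu$. We require:

- **(B1)** The types $\sigma(0)$ of all states at a node agree on rigid atoms. Components of states in $S_k(x)$ lie in $S_{k-1}(x)$. For states at $\varepsilon$, $\sigma(p)$ does not depend on $p$, and $\gamma_\varphi\in\sigma(0)$ for some $\sigma\in S_\mu(\varepsilon)$.
- **(B2)** If $y$ is a child of $x$, every state in $S_k(x)$ has a $\to$-successor in $S_k(y)$, and every state in $S_k(y)$ has a $\to$-predecessor in $S_k(x)$.
- **(B3)** Let $\sigma\in S_k(x)$. If ${\downarrow}\eta\in\sigma(0)$, or if $x=\varepsilon$ and ${\Downarrow}\eta\in\sigma(0)$, then some child $y$ of $x$ has $\tau\in S_k(y)$ with $\sigma\to\tau$ and $\eta\in\tau(0)$.
- **(B4)** Let $k>0$, $\sigma\in S_k(x)$, $\Box_i\gamma\in\sigma(q)$ and $\neg\Box_i\delta\in\sigma(p)$.
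  - If $\mathbf M\in L$, some $\tau\in S_{k-1}(x)$ has $\gamma\in\tau(q)$ and $\delta\notin\tau(p)$.
  - If $\mathbf C\in L$, either some $\tau\in S_{k-1}(x)$ has $\gamma\notin\tau(q)$ and $\delta\in\tau(p)$, or $\tau=\sigma_{i,\delta,p}$ has $\gamma\in\tau(q)$ and $\delta\notin\tau(p)$.

**Lemma 6.** *Existence of a certificate is decidable in time polynomial in the number of possible node labels. If there is a certificate, there is a homogeneous one.*

**Lemma 7.** *The formula $\varphi$ is $L$-satisfiable iff it has a certificate.*

For $\mathbf{NP}$ and $\mathbf{PQ}$ there are exponentially many labels. For $\mathbf{MNP}$ there are exponentially many states, and hence doubly exponentially many labels. With $\mathbf C$, the number $s_k$ of $k$-states satisfies $s_{k+1}=s_0s_k^{\,n|\Sigma||\Pi|}$. Thus $s_\mu$ is doubly exponential and the number of labels is triply exponential.

**Theorem 3.** *For determinate $L\in\mathsf{Pantheon}$, $L$-satisfiability is in ExpTime if $\mathbf M,\mathbf C\notin L$, in 2ExpTime if $\mathbf C\notin L$, and in 3ExpTime if $\mathbf M\notin L$.*

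## 5 Lower Bounds

All roles in this section are rigid.

### 5.1 Comparing Distant Objects

A *tree tiling system* has a finite set $\Gamma$ of tiles, a tile $a_0$, a relation $V\subseteq\Gamma^2$, and a non-empty list $\mathcal H(a)$ of subsets of $\Gamma$ for each tile $a$. A *solution of width $N$* is a $\Gamma$-labelled tree such that:

- the root is labelled $a_0$;
- a node labelled $a$ has, for each $X\in\mathcal H(a)$, a child labelled in $X$;
- the label of a node is $V$-related to the labels of its descendants at distance $N$.

**Lemma 8.** *Given a system and $m\geq1$ in unary, existence of a solution is 2ExpTime-hard for $N=2^m$ and 3ExpTime-hard for $N=2^{2^m}$.*

Put $B_a=\exists r_a.\top$. Let $\varphi_0$ be the conjunction of $B_{a_0}(o)$, the CIs making the $B_a$ pairwise disjoint, and the CIs $B_a\sqsubseteq\exists s.\bigsqcup_{a'\in X}B_{a'}$ for $X\in\mathcal H(a)$.

A formula is an *$N$-ruler* if, in every world satisfying it, each $s$-path $d_0,\dots,d_N$ with $d_0\in O$ has $d_N\in O$ and $d_1,\dots,d_{N-1}\notin O$. Let $\theta$ be the conjunction of an $N$-ruler with

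$$S\sqsubseteq O,\quad S\sqcap B_a\sqsubseteq\forall s.Y_a,\quad Y_a\sqcap\neg O\sqsubseteq\forall s.Y_a,\quad Y_a\sqcap O\sqsubseteq\bigsqcup_{(a,a')\in V}B_{a'}$$

for all tiles $a$. Thus $\theta$ checks $V$ along paths that start in $S$.

For $N=2^m$, the ruler consists of the usual CIs that decrement an $m$-bit counter modulo $N$ along $s$, with $O$ meaning zero. We use

$$\varphi_{\mathbf M}=\varphi_0\wedge\Box\theta\wedge(\top\sqsubseteq\neg\Box\neg S).$$

With $\mathbf C$, a counter with $2^m$ bits can be spread over a binary tree of worlds. Let

$$\zeta_0=(O\oplus I\sqsubseteq\forall s.O)\wedge(\neg(O\oplus I)\sqsubseteq\forall s.\neg O).$$

For $k\ge1$, put $\chi_{k,j}=(\top\sqsubseteq Z_{k,j})$ and $\nu_k=(Z_{k,0}\sqcup Z_{k,1}\sqsubseteq\bot)$. Put also $I_0=I$ and $I_1=I\sqcap O_0$. The formula $\zeta_k$ is the conjunction of

$$\chi_{k,0},\qquad O\equiv O_0\sqcap O_1,\qquad\Box(\chi_{k,0}\vee\chi_{k,1}\vee\zeta_{k-1}),$$

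and, for $j\in\{0,1\}$ and $(C,A)\in\{(O_j,O),(I_j,I)\}$, of

$$\neg\Box\chi_{k,j},\quad\Box(\chi_{k,j}\vee\nu_k),\quad C\sqsubseteq\Box(Z_{k,j}\sqcup A),\quad\neg C\sqsubseteq\Box(Z_{k,j}\sqcup\neg A).\tag{$*_j$}$$

On $\mathbf C$-frames, $\zeta_m\wedge(\top\sqsubseteq I)$ is a $2^{2^m}$-ruler of polynomial length. With this ruler in $\theta$, we put $\psi=(S\sqsubseteq\bot)\vee(\top\sqsubseteq S)\vee\theta$ and use

$$\varphi_{\mathbf C}=\varphi_0\wedge\Box\psi\wedge(\top\sqsubseteq\Box\neg S)\wedge\neg\Box(\psi\wedge\neg(\top\sqsubseteq S)).$$

**Theorem 4.** *Let $L\in\mathsf{Pantheon}$. Already for one agent, $L$-satisfiability is 2ExpTime-hard if $\mathbf M\in L$, and 3ExpTime-hard if $\mathbf C\in L$ and $\mathbf M\notin L$.*

### 5.2 Counting with Extensionality Alone

We now work on arbitrary frames and temporarily allow any number of agents. All axioms are asserted at one world $w_0$. Put $\langle C\rangle=\Box_0C\sqcap\neg\Box_0\bot$. If $d$ satisfies $\langle C\rangle$, then $[\![C]\!]_d\ne\emptyset$.

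A *counter of size $N$* consists of concepts $\mathsf{Num},\mathsf{Zero},F$ and a surjection from the instances of $\mathsf{Num}$ at $w_0$, called *numbers*, onto the *values* $0,\dots,N-1$, such that:

- A number of value $p<N-1$ has $s$-successors, and all are numbers of value $p+1$. A number of value $N-1$ has none.
- $\mathsf{Zero}$ has the same extension in all worlds, and holds of a number iff its value is 0.
- There are pairwise disjoint sets $\Phi_0,\dots,\Phi_{N-1}$ with $[\![F]\!]_d=\Phi_p$ for every number $d$ of value $p$.

For a word $\pi$ of role names, $\exists\pi$ and $\forall\pi$ denote iterated restrictions. Define

$$(\pi\approx\pi')=\exists\pi.\top\sqcap\exists\pi'.\top\sqcap\forall\pi.\mathsf{Num}\sqcap\forall\pi'.\mathsf{Num}\sqcap\langle\forall\pi.F\sqcap\forall\pi'.F\rangle.$$

At $w_0$, this implies that both kinds of successors exist and that all are numbers of one value.

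The numbers of the next counter are the bit strings of length less than $N$. A string points to its length by $b$ and to its *cells* by $r$. A cell points to its position by $v$ and to the length by $b$. Its bit is given by $\mathsf{One}=\exists q.\top$. Take new agents $g,c,h$ and new concept names $\mathsf{Cell},\mathsf{Num}'$, and put

$$G=\Box_gF,\qquad K=\Box_cF,\qquad\mathsf{Read}(C)=\forall r.(\mathsf{One}\leftrightarrow\exists v.C),$$
$$F'=\forall b.F\sqcap\mathsf{Read}(G),\qquad\mathsf{Zero}'=\forall r.\bot,$$
$$\mathsf{Carry}=(\mathsf{Zero}\to K)\sqcap(\exists s.K\leftrightarrow(K\sqcap G)).$$

The axioms are:

1. $\mathsf{Cell}\sqsubseteq(v\approx v)\sqcap\big((vs\approx b)\sqcup(\exists t.\mathsf{Cell}\sqcap(vs\approx tv)\sqcap(b\approx tb))\big)$
2. $\mathsf{Num}'\sqsubseteq\forall r.\mathsf{Cell}\sqcap\forall s.\mathsf{Num}'\sqcap(b\approx b)\sqcap\langle F'\rangle$
3. $\mathsf{Num}'\sqsubseteq(\forall b.\mathsf{Zero}\sqcap\forall r.\bot)\sqcup\big((b\approx rb)\sqcap\exists r.(vs\approx b)\big)$
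4. $\mathsf{Num}'\sqsubseteq\Box_h\exists rv.F$
5. $\mathsf{Num}'\sqcap\exists r.\neg\mathsf{One}\sqsubseteq\neg\Box_h\big(\exists b.F\sqcup\exists r.(\mathsf{One}\sqcap\exists v.F)\big)$
6. $\mathsf{Num}'\sqcap\exists r.\neg\mathsf{One}\sqsubseteq(b\approx sb)\sqcap\langle\mathsf{Read}(G)\sqcap\forall rv.\mathsf{Carry}\sqcap\forall s.\mathsf{Read}(G\oplus K)\rangle$
7. $\mathsf{Num}'\sqcap\forall r.\mathsf{One}\sqsubseteq((bs\approx sb)\sqcap\forall sr.\neg\mathsf{One})\sqcup(\forall bs.\bot\sqcap\forall s.\bot)$
8. $\neg(\mathsf{Num}'\sqsubseteq\exists r.\top)$

The difficulty is to force a string to have a cell at *every* position, since neighbourhoods can only force truth sets to be different. Axioms 4 and 5 achieve this by induction: the strings of length $j$ exclude, one by one, all defective sets of positions for strings of length $j+1$.

**Lemma 9.** *If $\mathsf{Num},\mathsf{Zero},F$ form a counter of size $N$ and Axioms 1–8 hold at $w_0$, then $\mathsf{Num}',\mathsf{Zero}',F'$ form a counter of size $2^N-1$.*

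**Lemma 10.** *With an unbounded number of agents, satisfiability on arbitrary frames is Tower-hard, even if boxes occur only in concepts.*

It remains to simulate these agents by a single one that obeys $L$.

**Theorem 5.** *If $L\in\mathsf{Pantheon}$ is not determinate, or contains both $\mathbf M$ and $\mathbf C$, then $L$-satisfiability is Tower-hard, already for one agent.*

## 6 Discussion

The closest earlier results are those for relational frames [19, 9, 11, 2]. They do not directly cover even $\mathbf{EMCN}$, because the Barcan formula can fail on constant domain neighbourhood models [1].

Several of our tools have precedents. Nested counters go back to Stockmeyer [17] and are used for products in [11]. Axioms 4 and 5 allow such counters to be built without any commutation of boxes and quantifiers. Checking distant tape cells in separate worlds is in the spirit of [2, 3]. The product construction behind Lemma 4 is an analogue of the gluing used for Halldén-completeness [4]. Theorem 5 uses the simulation of neighbourhoods by relations from [10, 12], which is also used in [8]. Kudinov [13] observed that variable-free formulas cause interaction in neighbourhood products of normal logics. Variable-free fragments of propositional non-normal logics are studied in [14].

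Varying domains, axioms required to hold in all worlds, and agents obeying different conditions are not covered here. It would also be useful to know whether the six ExpTime bounds survive nominals or number restrictions, which break the symmetry used in Lemma 5.

## A Proofs for Section 3

**Proof of Lemma 1.** If $\mathbf T\in L$, recursively replace each $\Box_i\gamma$ by the conjunction of $\gamma$ and $\Box_i\gamma$. This changes nothing on $\mathbf T$-frames. On any frame, the new operator is the box of $\{\alpha\in\mathcal N_i(w)\mid w\in\alpha\}$. This family satisfies $\mathbf T$, hence $\mathbf D$ and $\mathbf P$, and it inherits each of $\mathbf M,\mathbf C,\mathbf N,\mathbf Q$.

Otherwise $L$ is determinate. There is nothing to do if $\mathbf D\notin L$, or if $\mathbf C\in L$, since $\mathbf{CP}$ implies $\mathbf D$. In the remaining case use the conjunction of $\Box_i\gamma$ and $\neg\Box_i\neg\gamma$. This changes nothing on $\mathbf D$-frames. It is the box of $\{\alpha\in\mathcal N_i(w)\mid W\setminus\alpha\notin\mathcal N_i(w)\}$, which satisfies $\mathbf D$ and inherits each of $\mathbf M,\mathbf P,\mathbf Q,\mathbf{NP}$.

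Both replacements increase the number of distinct subexpressions linearly. ∎

**Proof of Lemma 2.** For the names in $\varphi$, use atoms $A$, $A(a)$, $r$, $r_a$ and $r(a,b)$. Those derived from rigid roles are rigid. Define translations $C^\circ$, $C^a$ and $\varphi^\circ$ that commute with Boolean connectives and boxes, with

$$A^\circ=A,\qquad(\exists r.C)^\circ={\downarrow}(r\wedge C^\circ),$$
$$A^a=A(a),\qquad(\exists r.C)^a={\downarrow}(r_a\wedge C^\circ)\vee\bigvee_b(r(a,b)\wedge C^b),$$
$$C(a)^\circ=C^a,\quad r(a,b)^\circ=r(a,b),\quad(C\sqsubseteq D)^\circ=\neg{\Downarrow}(C^\circ\wedge\neg D^\circ)\wedge\bigwedge_a(C^a\to D^a).$$

Put $\gamma_\varphi=\varphi^\circ$.

A tree model defines a model on the same frame whose objects are the individual names of $\varphi$ and the non-root nodes. The atom $A$ interprets $A$ on nodes, and the root atoms interpret assertions. For $x\ne\varepsilon$, there is an $r$-edge from $x$ to each child carrying $r$. There is also an $r$-edge from $a$ to each child of $\varepsilon$ carrying $r_a$. By induction, the translations preserve truth sets.

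Conversely, take a model of $\varphi$. We first make its domain countable. An $\omega$-step closure gives countable non-empty $W'\subseteq W$ and $\Delta'\subseteq\Delta$ such that:

- $W'$ contains a world satisfying $\varphi$, and $\Delta'$ contains the named objects.
- For each world in $W'$, the set $\Delta'$ contains witnesses for the CIs of $\varphi$ that fail there, and for the existential subconcepts that hold there of objects in $\Delta'$.
- $W'$ meets every non-empty member of the Boolean algebra $\mathfrak B$ generated by the truth sets of subformulas of $\varphi$ and of its subconcepts at objects in $\Delta'$.

Taking traces on $W'$ is then an embedding of $\mathfrak B$. Let $\mathcal N'_i(w)$ consist of the traces of the members of $\mathcal N_i(w)\cap\mathfrak B$, together with their supersets if $\mathbf M\in L$. A member of $\mathfrak B$ is in $\mathcal N_i(w)$ iff its trace is in $\mathcal N'_i(w)$. The conditions in $L$ are inherited; note that under $\mathbf M$, condition $\mathbf D$ says that any two neighbourhoods meet. By induction, restriction to $W'$ and $\Delta'$ preserves the subconcepts and subformulas of $\varphi$.

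Enumerate $\Delta'$ as $d_0,d_1,\dots$, allowing repetitions, and let each node $xj$ represent $d_j$. Give each atom the meaning described above, evaluated on the represented objects, and make it false where no meaning was given. Again the translations preserve truth sets. The last claim holds because every object is represented by a child of the root. ∎

**Proof of Lemma 3.** If $H$ holds at $w\in U$, then $[F]\in\mathcal N_i(w)$ for every $i$-block $F$, and both conditions follow.

Conversely, put
$$\mathcal G_i=\{\alpha\subseteq U\mid[F]\preceq\alpha\text{ for some $i$-block }F\}.$$
This family satisfies those of $\mathbf M,\mathbf C,\mathbf N$ that are in $L$ by construction, and those of $\mathbf P,\mathbf Q,\mathbf D$ by condition 2.

Add a world $w$ to $U$. Rigid atoms at $w$ follow $\rho$, and a flexible atom is true at a node iff $H$ contains it there. A set is a neighbourhood of $w$ iff its trace on $U$ is in $\mathcal G_i$. It is a neighbourhood of an old world iff its trace was one. This is an $L$-frame, and truth at old worlds is unchanged. By induction on expressions, all facts of $H$ hold at $w$. Boxes use the singleton blocks, and negated boxes use condition 1. ∎

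**Proof of Theorem 2.** By Lemma 1, assume $\mathbf T\notin L$. The monadic second-order theory of $\mathbb N^*$ with the prefix and lexicographic orders is decidable [15]. The automata-based procedure runs in time bounded by a tower of height polynomial in the sentence. Finiteness is definable: every non-empty subset has a lexicographically least and a greatest element.

Encode skeletons and sets of facts by tuples of sets of nodes. We construct formulas $\mathrm{Sat}_k(\rho,H)$ saying that $H$ is the set of all facts of modal depth at most $k$ true at some world of $U$. The formula says that $H$ is a Hintikka set of such facts, contains $f$ or $\neg f$ for each of them, and satisfies the conditions of Lemma 3.

For $k=0$ these conditions hold trivially. For $k>0$, each has the following form: for all suitable finite $F,F'$ and facts $g$, some world of $U$ satisfies a fixed Boolean combination of "all of $F$ holds", "all of $F'$ holds" and "$g$ holds". These facts have depth less than $k$. So the quantifier over worlds can be replaced by one over sets $H'$ with $\mathrm{Sat}_{k-1}(\rho,H')$.

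The length grows by a polynomial factor at each step. Hence
$$\exists\rho\,\exists H\,\big(\mathrm{Sat}_\mu(\rho,H)\wedge(\gamma_\varphi,\varepsilon)\in H\big)$$
has exponential length. By Lemma 2, it is true iff $\varphi$ is $L$-satisfiable. ∎

## B Proofs for Section 4

**Proof of Lemma 4.** On $U\times U$, let $\mathcal N_i(u,v)$ consist of the sets $\alpha\times U$ with $\alpha\in\mathcal N_i(u)$ and $U\times\beta$ with $\beta\in\mathcal N_i(v)$. Close it under supersets if $\mathbf M\in L$, and under binary intersections if $\mathbf C\in L$.

For each member $X$ we have $\alpha\times\beta\preceq X$ for some $\alpha\in\mathcal N_i(u)\cup\{U\}$ and $\beta\in\mathcal N_i(v)\cup\{U\}$. Both factors are non-empty by $\mathbf P$, so the new frame satisfies $\mathbf P$. It also inherits $\mathbf N$ or $\mathbf Q$, and hence satisfies $L$.

We claim that $\alpha'\times U\in\mathcal N_i(u,v)$ iff $\alpha'\in\mathcal N_i(u)$. For $\alpha'=U$ this follows from $\mathbf N$ or $\mathbf Q$. For $\alpha'\ne U$, the relation $\alpha\times\beta\preceq\alpha'\times U$ gives $\alpha\preceq\alpha'$. So $\alpha\ne U$, and $\alpha'\in\mathcal N_i(u)$. The converse is immediate, and the second coordinate is symmetric.

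At $(u,v)$, interpret atoms as at $u$ on the scopes of $F$, and as at $v$ elsewhere. The skeleton is still $\rho$. By the claim and induction, facts $f\in F$ have truth set $[f]\times U$, and facts $g\in G$ have truth set $U\times[g]$. Any world in $[F]\times[G]$ realises $F\cup G$. ∎

**Proof of Lemma 5.** Apply Lemma 3. Because $H$ contains the constants, a failure of condition 2 gives a failure of condition 1, and an empty block can be replaced by $\{(\top,\varepsilon)\}$. So $[F]\preceq[g]$ for some non-empty $F$. Let $y$ be the node of $g$.

If $[F]=\emptyset$, replace $g$ by $\bot$, placed at $\varepsilon$ if $\mathbf C\in L$ and at the node of the fact in $F$ otherwise. If $[g]=U$ and $\mathbf N\in L$, replace $F$ by $\{(\top,y)\}$. If $[g]=U$ and $\mathbf Q\in L$, then $[F]=U$; keep one fact of $F$ and replace $g$ by $\top$ at its node. In these cases we are done.

So assume $[F]\ne\emptyset$ and $[g]\ne U$. For $\mathbf{MNP}$, Lemma 4 shows that the two scopes meet, which gives the claim.

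In the other cases $[F]=[g]$. We show that the facts of $F$ lying in the scope of $y$ already have intersection $[g]$. This is trivial for $y=\varepsilon$. Otherwise let $F'$ be the part of $F$ in the subtree at $y$. By homogeneity, $y$ has a sibling $y'$ whose subtree has the same skeleton and carries no fact of $F$.

Exchanging the two subtrees preserves realisability, fixes $F\setminus F'$, and sends $g$ to a fact $g'$. Hence $\emptyset\ne[g']\subseteq[F\setminus F']$. If $F'\cup\{\neg g\}$ were realisable, so would be $F'\cup\{\neg g,g'\}$ by Lemma 4, contradicting $[F]=[g]$. Thus $[F']=[g]$.

If $f\in F'$ lies outside the scope of $y$, then $f$ and $g$ have disjoint scopes. Since $\emptyset\ne[g]\subseteq[f]$, Lemma 4 gives $[f]=U$, and $f$ can be dropped. Some fact remains because $[g]\ne U$. This settles the cases with $\mathbf C$.

For $\mathbf{NP}$ and $\mathbf{PQ}$ we have $F=\{f\}$, so $f$ lies in the scope of $g$. The argument used only $[f]=[g]\notin\{\emptyset,U\}$. By symmetry $g$ lies in the scope of $f$, so their nodes coincide. ∎

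**Proof of Lemma 6.** Try each label for the root. Once it is fixed, each requirement restricts one label, restricts a parent–child pair of labels, or demands a child with a suitable label. Add the demand that there is some child.

Start with all permitted non-root labels. Repeatedly delete a label if one of its demands is met by no remaining label permitted as its child. Labels used in a certificate are never deleted. Conversely, if the surviving labels meet the demands of the root, build a certificate from the top down. Let the children's labels depend only on the parent's label, and repeat each of them infinitely often. The result is homogeneous. ∎

**Proof of Lemma 7.** For the forward directions we use the tree model of Lemma 2, and write $\mathrm{tp}(w,x)$ for the type true at $(w,x)$. For the converses we take a homogeneous certificate, which defines a homogeneous skeleton. It then suffices to realise $(\gamma_\varphi,\varepsilon)$. Hintikka sets without boxes are realisable by Lemma 3.

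*The cases $\mathbf{NP}$ and $\mathbf{PQ}$.*

($\Rightarrow$) Choose a world $w(\gamma,\delta,y)$ in which $\gamma$ and $\delta$ differ at $y$, or any world if there is none. The types $t_{\gamma,\delta,p}(x)=\mathrm{tp}(w(\gamma,\delta,x^p),x)$ satisfy (A1)–(A4).

($\Leftarrow$) Let $H(\gamma,\delta,\varepsilon)$ contain the facts $(\eta,x)$ with $\eta\in t_{\gamma,\delta,\infty}(x)$. For $y\ne\varepsilon$, let $H(\gamma,\delta,y)$ contain the constants at all nodes, and the facts $(\eta,yz)$ such that $|z|\le\ell$, $\eta\in t_{\gamma,\delta,|z|}(yz)$, and $\eta$ has ${\downarrow}$-depth at most $\ell-|z|$. These are Hintikka sets by (A1)–(A3).

We show by induction on $k$ that their parts of modal depth at most $k$ are realisable. If this fails for some $k>0$, Lemma 5 gives $\Box_i\gamma'$ and $\neg\Box_i\delta'$, of depth at most $k$, in one type at a node $x$, with $[(\gamma',x)]=[(\delta',x)]$. By (A4), $H(\gamma',\delta',x)$ contains one of the latter two facts and the negation of the other. This contradicts the induction hypothesis. Finally, apply (A1) with $k=\mu$.

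*The cases $\mathbf{MNP}$, $\mathbf{CNP}$ and $\mathbf{CPQ}$.*

($\Rightarrow$) We define states $\sigma_k(w,x)$ with $\sigma_k(w,x)(p)=\mathrm{tp}(w,x^p)$, and put $S_k(x)=\{\sigma_k(w,x)\mid w\in W\}$.

If $\mathbf C\in L$, we also need components. When $[\![\delta]\!]_y\notin\mathcal N_i(w)$, the sets
$$\alpha\setminus[\![\delta]\!]_y\qquad\text{with }[\![\delta]\!]_y\subseteq\alpha\in\mathcal N_i(w)$$
have the finite intersection property, by $\mathbf C$. Let $\mathfrak U(w,i,\delta,y)$ be an ultrafilter on $W$ containing them. In the other case choose it arbitrarily. The component $\sigma_k(w,x)_{i,\delta,p}$ is the value that the finite-valued map $v\mapsto\sigma_{k-1}(v,x)$ takes on a set in $\mathfrak U(w,i,\delta,x^p)$.

If $y$ is a child of $x$, then $y^{p+1}=x^p$. So corresponding components at $x$ and $y$ use the same ultrafilter, and are attained at a common world $v$. By induction on $k$, we get $\sigma_k(w,x)\to\sigma_k(w,y)$. Conditions (B1)–(B3) follow.

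For (B4) under $\mathbf M$, use a world in $[\![\gamma]\!]_{x^q}\setminus[\![\delta]\!]_{x^p}$. Under $\mathbf C$, the first alternative holds if $[\![\delta]\!]_{x^p}\not\subseteq[\![\gamma]\!]_{x^q}$. Otherwise $[\![\gamma]\!]_{x^q}\setminus[\![\delta]\!]_{x^p}$ belongs to the ultrafilter, which gives the second.

($\Leftarrow$) A *$k$-run* on a connected set of nodes chooses states $R(x)\in S_k(x)$ with $R(x)\to R(y)$ along edges. It is *full* if it is defined everywhere and its own states meet the demands of (B3).

Every run on a finite connected set extends to a full run. First extend it to the root by (B2), and then proceed downwards. At each node only finitely many children already have a state. By homogeneity, each demand of (B3) can be met at a fresh child. The remaining children get states by (B2).

A full run satisfies $R(x)(p)=R(x^p)(0)$. The facts $(\eta,x)$ of modal depth at most $k$ with $\eta\in R(x)(0)$ form a Hintikka set $H_R$. We show by induction on $k$ that $H_R$ is realisable. For $k>0$, the induction hypothesis and the extension property give:

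> (†) If $R'$ is a $(k-1)$-run on a finite connected set $X$, then the facts $(\eta,x^p)$ of depth less than $k$, with $x\in X$ and $\eta\in R'(x)(p)$, are jointly realisable.

Suppose that $H_R$ is unrealisable, and take $i$, $F$ and $g=(\delta,y)$ from Lemma 5.

Under $\mathbf M$, let $x$ be the lower of the two nodes involved. Both nodes have the form $x^p$ with $p\in\Pi$. Applying (B4) to $R(x)$, and (†) to the resulting one-node run, realises $F\cup\{\neg g\}$. This is a contradiction.

Under $\mathbf C$, for $x$ in the scope of $y$, let $p(x)$ be its distance from $y$, or $\infty$ if $y=\varepsilon$. Then $R'(x)=R(x)_{i,\delta,p(x)}$ is a $(k-1)$-run on that scope. For $f=(\gamma,x)\in F$, apply (B4) to $R(x)$ with $q=0$ and $p=p(x)$. By (†), the first alternative would realise $\{g,\neg f\}$, contradicting $[g]=[F]\subseteq[f]$. So $\gamma\in R'(x)(0)$ and $\delta\notin R'(x)(p(x))$. Restrict $R'$ to a finite connected set containing the nodes of $F$. Then (†) realises $F\cup\{\neg g\}$, again a contradiction.

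Finally, extend the root state provided by (B1) to a full $\mu$-run. ∎

## C Proofs for Section 5

**Proof of Lemma 8.** Alternating exponential and doubly exponential space equal 2ExpTime and 3ExpTime, respectively [5]. Take a machine that alternates between existential and universal steps, always has two moves, stays between end markers on a tape of $N$ cells, and loops after accepting.

Each branch of the tree spells a sequence of configurations. A tile records a cell, its neighbours, the kind of configuration, and the move to be made. Rejecting states have no tiles. The lists $\mathcal H$ make consecutive tiles overlap and agree on kind and move. At the right marker they demand one next configuration with either move if it is existential, and one for each move if it is universal. The relation $V$ computes the new content of a cell.

Separate tiles for the initial configuration spell the input followed by blanks. The tiles opening the second configuration are marked, $\mathcal H$ allows marked tiles only there, and $V$ relates $a_0$ only to marked tiles. So the first configuration has length $N$, and $V$ propagates the end markers. A solution therefore exists iff the machine accepts. ∎

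**Proof of Theorem 4.** *The large ruler.* Let $\zeta_k$ hold at a world $u$ of a $\mathbf C$-frame, and let $d_0,\dots,d_l$ be an $s$-path. We claim that there are residues $c_0,\dots,c_l$ modulo $2^{2^k}$ such that, at $u$:

- $d_e\in O$ iff $c_e=0$;
- $c_{e+1}=c_e-1$ if $d_e\in I$, and $c_{e+1}=c_e$ otherwise.

For $k=0$ this is what $\zeta_0$ says. For $k>0$ and each $j$, intersect $[\![\chi_{k,0}\vee\chi_{k,1}\vee\zeta_{k-1}]\!]$, $[\![\chi_{k,j}\vee\nu_k]\!]$, and the finitely many neighbourhoods that the CIs in $(*_j)$ provide for $d_0,\dots,d_l$. The intersection is in $\mathcal N(u)$ and includes $[\![\chi_{k,j}]\!]\notin\mathcal N(u)$. So it contains a world $u_j$ falsifying $\chi_{k,j}$.

This world satisfies $\nu_k$, and hence $\zeta_{k-1}$. On the path, $O$ and $I$ at $u_j$ agree with $O_j$ and $I_j$ at $u$. Let $c^j_e$ be the residues obtained at $u_j$. Then $c_e=c_e^0+2^{2^{k-1}}c_e^1$ proves the claim, and the ruler property follows.

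*From models to solutions.* In both cases, every object $d$ belongs to $S$ in some world satisfying $\theta$. For $\varphi_{\mathbf M}$, monotonicity gives $[\![\theta]\!]\not\subseteq[\![\neg S]\!]_d$. For $\varphi_{\mathbf C}$, the neighbourhood $[\![\psi]\!]\cap[\![\neg S]\!]_d$ is included in the non-neighbourhood $[\![\psi\wedge\neg(\top\sqsubseteq S)]\!]$. Any world in the difference is as required.

Unravel the model from $o$ along the successors demanded by $\varphi_0$. Since $s$ and the $B_a$ are rigid, the world found for $d$ verifies $V$ on all paths from $d$. So the tree is a solution.

*From solutions to models of $\varphi_{\mathbf M}$.* Take the nodes as objects, let $s$ be the child relation, and put an $r_a$-loop on nodes labelled $a$. For each node $d$ take a world $u_d$ in which:

- $S=\{d\}$;
- the counter at $x$ is $\mathrm{depth}(d)-\mathrm{depth}(x)$ modulo $N$;
- for the label $a$ of $d$, the name $Y_a$ holds of the descendants of $d$ at distances $1,\dots,N$, and the other $Y_{a'}$ are empty.

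All these worlds satisfy $\theta$. With $\mathcal N(w)=\{W\}$ we obtain a model of $\varphi_{\mathbf M}$ satisfying every condition except $\mathbf Q$.

*From solutions to models of $\varphi_{\mathbf C}$.* Keep the objects and roles. Halve the $2^m$ counter bits repeatedly, so that each $z\in\{0,1\}^{\le m}$ names a segment, with lower half $z0$ and upper half $z1$. There are three kinds of worlds.

- A world $w_0$, in which all concept names are empty.
- One *spare* world for every interpretation of the concept names in $\varphi_{\mathbf C}$.
- Worlds $u_{d,z}$ of *level* $m-|z|$, with $S$, the $Y_a$ and the counter as in $u_d$. Here $O$ says that segment $z$ is zero, $O_j$ that segment $zj$ is zero (at positive levels), and $I$ that all bits below segment $z$ are zero. The name $Z_{k,j}$ is full if the level is $k$, and empty otherwise.

Spare worlds and worlds of level 0 have no neighbourhoods. At a world of level $k\ge1$, the *generators* are the truth sets that the positive boxes in the conjuncts of $\zeta_k$ require to be neighbourhoods. At $w_0$ they are $[\![\psi]\!]$ and all $[\![\neg S]\!]_d$. Close the generators under binary intersections. If $\mathbf N\in L$, add $W$ at every world.

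This is a recursion on levels, with $w_0$ last. Indeed, for $k\ge1$ the conjunct $\chi_{k,0}$ makes $\zeta_k$ false at all non-spare worlds outside level $k$. Each generator contains the world at which it is used and misses some spare world. So the frame satisfies $\mathbf{CNT}$ if $\mathbf N\in L$ and $\mathbf{CTQ}$ otherwise, and hence it satisfies $L$.

We check by induction that $\zeta_k$ holds at each $u_{d,z}$ of level $k$. For $k=0$, decrementing flips a bit iff all lower bits are zero. For $k>0$, only $\neg\Box\chi_{k,j}$ needs an argument. The set $[\![\chi_{k,j}]\!]$ is not $W$. Each generator arising from $(*_{1-j})$ misses a spare world satisfying $\chi_{k,j}$. All other generators contain $u_{d,zj}$, which falsifies $\chi_{k,j}$. So no intersection of generators equals $[\![\chi_{k,j}]\!]$.

Consequently $\theta$ holds at every $u_{d,\varepsilon}$. The set $[\![\psi\wedge\neg(\top\sqsubseteq S)]\!]$ thus contains $u_{d,\varepsilon}$, which $[\![\neg S]\!]_d$ misses. It also differs from $[\![\psi]\!]$ and from $W$ at a spare world where $S$ is full. So it is not in $\mathcal N(w_0)$, and $w_0\models\varphi_{\mathbf C}$. ∎

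**Proof of Lemma 9.** In each world, the truth of $G$ and $K$ at a number depends only on its value.

By Axiom 1, each cell has a position $p$ and a bound $j$, the common values of its $v$-successors and of its $b$-successors. Either $p+1=j$, or some cell has position $p+1$ and bound $j$. Downward induction on $p$ gives $p<j$.

Let $x\in\mathsf{Num}'$. By Axiom 2, its $b$-successors have a common value $j$, its *length*. By $\langle F'\rangle$, cells of $x$ with equal positions have equal bits. By Axiom 3, its set of positions is included in $[0,j)$, and contains $j-1$ if $j>0$. Call $x$ *complete* if this set is $[0,j)$. A complete object represents a string of length $j$.

Consider a complete object with a zero bit. By Axiom 6 it has $s$-successors, all of the same length. In the world provided by that axiom, $G$ gives its bits and $K$ gives the carries for adding 1, with position 0 least significant. So each complete successor represents the incremented string. By Axiom 7, an object of length $j$ without zero bits has no successor if $j=N-1$. Otherwise it has successors, all of length $j+1$ and with only zero bits.

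We prove by induction on $j<N$ that all objects of length $j$ are complete and that all strings of length $j$ are represented. For $j=0$, use Axioms 8 and 3.

Suppose that $y$ has length $j+1$ and is incomplete. Its set of positions is $X\cup\{j\}$ for some $X\subsetneq[0,j)$. By the induction hypothesis, some $x$ of length $j$ has its ones exactly at $X$, and so has a zero bit. Then
$$\Phi_j\cup\bigcup_{p\in X}\Phi_p$$
belongs to $\mathcal N_h(w_0)$ by Axiom 4 for $y$, and does not belong to it by Axiom 5 for $x$. So all objects of length $j+1$ are complete. Following $s$ from the all-ones string of length $j$ now produces every string of length $j+1$.

Give the string $\beta_0\dots\beta_{j-1}$ the value $2^j-1+\sum_p\beta_p2^p$. The requirements on $s$ and $\mathsf{Zero}'$ hold. The truth set of $F'$ at any representative of this string is
$$\{w\in\Phi_j\mid\text{for all }p<j:\ \Phi_p\in\mathcal N_g(w)\text{ iff }\beta_p=1\}.$$
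It depends only on the string, and different strings give disjoint sets. ∎

**Proof of Lemma 10.** The axioms
$$\mathsf{Num}\sqsubseteq\forall s.(\mathsf{Num}\sqcap\forall s.\bot),\qquad\neg(\mathsf{Num}\sqsubseteq\forall s.\bot)$$
give a counter of size $N_0=2$, with $\mathsf{Zero}=\exists s.\top$ and $F=(\mathsf{Zero}\leftrightarrow\Box_1\top)$. Applying Lemma 9 $m$ times gives counters of sizes $N_{k+1}=2^{N_k}-1$, using axioms of exponential total length.

The following problem is Tower-hard, by the usual encoding of computations as tilings. Given tiles, adjacency relations $V_1,V_2$, a tile $a_0$ and $m$ in unary, can the $N_m\times N_m$ square be tiled with $a_0$ at the origin?

Use the last counter, with $G=\Box_gF$ for a new agent $g$. Take a new agent for each tile $a$ and put $T_a=\Box_a(\exists x_1.F\sqcap\exists x_2.G)$. State that every instance of $\mathsf{Pt}$ satisfies exactly one $T_a$, and add, for $i=1,2$:

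$$\mathsf{Pt}\sqsubseteq(x_i\approx x_i),\qquad(\mathsf{Pt}\sqcap\forall x_1.\mathsf{Zero}\sqcap\forall x_2.\mathsf{Zero}\sqcap T_{a_0})(o),$$
$$\mathsf{Pt}\sqcap\exists x_is.\top\sqsubseteq\forall y_i.\mathsf{Pt}\sqcap(x_is\approx y_ix_i)\sqcap(x_{3-i}\approx y_ix_{3-i}),$$
$$\mathsf{Pt}\sqcap T_a\sqsubseteq\forall y_i.\bigsqcup_{(a,a')\in V_i}T_{a'}.$$

In any model, all pairs of coordinates occur. Points with equal coordinates have equal truth sets for $\exists x_1.F\sqcap\exists x_2.G$, and hence equal tiles. So we obtain a tiling.

Conversely, suppose that a tiling exists. Take one object for each number of each counter and one for each point of the square. For each $k<m$, take one cell for every triple $(p,j,\beta)$ with $p<j<N_k$ and $\beta\in\{0,1\}$. Give the names their intended meanings. In particular, $t$ leads from $(p,j,\beta)$ to $(p+1,j,0)$ if $p+1<j$, the role $x_i$ gives a coordinate, and $y_i$ gives the next point in direction $i$.

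The worlds are all tuples consisting of one bit and of sets $g_k,c_k\subseteq[0,N_k)$ for $k\le m$. Let $\mathcal N_0(w)$ contain all non-empty sets. Let $\mathcal N_1(w)$ be $\{W\}$ or $\emptyset$, according to the bit. Given the sets $\Phi^k_p$ of counter $k$, the agents $g,c,h$ used with it receive the families

$$\{\Phi^k_p\mid p\in g_k(w)\},\qquad\{\Phi^k_p\mid p\in c_k(w)\},\qquad\Big\{\bigcup_{p<j}\Phi^k_p\ \Big|\ j<N_k\Big\}.$$

By induction on $k$, the $\Phi^k_p$ are non-empty and pairwise disjoint, and depend only on the bit and on $g_0,\dots,g_{k-1}$. Thus $G$ and $K$ hold of the number $p$ at $w$ iff $p\in g_k(w)$ and $p\in c_k(w)$, respectively. Also, $\langle C\rangle$ holds exactly when $C$ holds in some world.

Axioms 1–3, 7 and 8 follow directly. For Axiom 6, choose $g_k$ and $c_k$ to be the bits and the carries. Axiom 4 holds because the positions of a string form an initial segment. Axiom 5 holds because $X\cup\{j\}$ is not an initial segment when $X\subsetneq[0,j)$.

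Finally, the sets $\Phi^m_p\cap\{w\mid p'\in g_m(w)\}$ are distinct for distinct pairs $(p,p')$. The neighbourhoods of the tile agents can therefore be chosen according to the tiling. ∎

**Proof of Theorem 5.** Take a formula from Lemma 10, with its agents renumbered $1,\dots,k$. We first build a relation $R$ from an arbitrary frame $(W,\{\mathcal N_i\})$ for it. The new set of worlds consists of:

- the members of $W$, of sort 2;
- for every $\alpha\subseteq W$, worlds $(\alpha,+)$ of sort 3, $(\alpha,-)$ of sort 4, and $(i,\alpha)$ of sort $4+i$;
- unsorted worlds $e_0,\dots,e_{k+4}$.

Let $R$ be the reflexive closure of the following edges:

- from $w\in W$ to $(i,\alpha)$ if $\alpha\in\mathcal N_i(w)$, and from $(i,\alpha)$ to both $(\alpha,\pm)$;
- from $(\alpha,+)$ to the members of $\alpha$, and from $(\alpha,-)$ to those of $W\setminus\alpha$;
- from $e_{j+1}$ to $e_j$, and from every world of sort $j$ to $e_0$ and $e_j$.

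Every $L$ in the theorem falls under a row of the following table. A non-determinate $L$ falls under the first if it contains $\mathbf N$, the third if it contains $\mathbf Q$, and the second otherwise.

| $L$ | $\alpha\in\mathcal N(w)$, for $w\ne e_0$ | $\mathcal N(e_0)$ | $\mathsf{End}$ | $\Box'X$ |
|---|---|---|---|---|
| $\subseteq\mathbf{MCN}$ | $R(w)\subseteq\alpha$ | all sets | $\Box\bot$ | $\Box X$ |
| $\subseteq\mathbf{MCTDP}$ | $R(w)\subseteq\alpha$ | $\emptyset$ | $\neg\Box\top$ | $\Box X$ |
| $\subseteq\mathbf{CDQ}$ | $R(w)\cap\alpha=\emptyset$ | $\emptyset$ | $\neg\Box\bot$ | $\Box\neg X$ |
| $\mathbf{EMCND},\mathbf{EMCNT}$ | $R(w)\subseteq\alpha$ | sets containing $e_0$ | a new concept name | $\Box X$ |

Each row defines an $L$-frame in which $\mathsf{End}$ is full at $e_0$ and empty elsewhere; in the last row we interpret it so. Hence
$$\blacksquare X=(\mathsf{End}\sqcap X)\sqcup(\neg\mathsf{End}\sqcap\Box'X)$$
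is the relational box of $R$. Write $\blacklozenge$ for its dual. The distance to $e_0$ is 1 from every sorted world and $j$ from $e_j$. So, for $j\ge2$, the concept
$$S_j=\blacklozenge\mathsf{End}\sqcap\blacklozenge(\blacklozenge^j\mathsf{End}\sqcap\neg\blacklozenge^{j-1}\mathsf{End})$$
holds exactly at worlds of sort $j$.

Translate the formula by recursively replacing each $\Box_iX$ with
$$\blacklozenge\Big(S_{4+i}\sqcap\blacksquare\big(S_3\to\blacksquare(S_2\to X)\big)\sqcap\blacksquare\big(S_4\to\blacksquare(S_2\to\neg X)\big)\Big).$$
In the last row, also add the conjuncts $\Box^j\upsilon$ for all $j$ from 0 to the modal depth of the translation, where $\upsilon=(\top\sqsubseteq\mathsf{End})\vee(\mathsf{End}\sqsubseteq\bot)$. The translation depends only on the formula and on $L$, and is computable in elementary time.

Given a model of the original formula, extend it to the new frame, keeping its objects and roles. At $w\in W$, the displayed concept says that the trace on $W$ of the truth set of $X$ is in $\mathcal N_i(w)$. By induction, every concept agrees with its translation on $W$. In the last row $\upsilon$ holds everywhere, and so do the added conjuncts. Thus the translation is $L$-satisfiable.

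Conversely, take an $L$-model of the translation. We may assume that $[\![\mathsf{End}]\!]_d$ does not depend on $d$. This is automatic in the first three rows. In the last, put $W_j=[\![\bigwedge_{l\le j}\Box^l\upsilon]\!]$, and then make $\mathsf{End}$ empty wherever $\upsilon$ fails. For $w\in W_{j+1}$, condition $\mathbf C$ gives $W_j\in\mathcal N(w)$. By $\mathbf M$ and $\mathbf C$, we then have $\alpha\in\mathcal N(w)$ iff $\alpha\cap W_j\in\mathcal N(w)$. By induction on $j$, the change does not affect concepts of modal depth at most $j$ at worlds in $W_j$. So the translated formula remains true.

The truth set of the displayed concept at an object $d$ is now $f_i([\![X]\!]_d)$, for a function $f_i$ on sets of worlds that does not depend on $d$. The neighbourhood functions $\mathcal N_i(w)=\{\alpha\mid w\in f_i(\alpha)\}$ give a model of the original formula. ∎
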